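# Implicit Value Predictions: Q-Learning and SARSA That Converge for Every Step-Size under Realizability Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit updates were proposed to free Q-learning and SARSA from step-size tuning. Their existing guarantees need a projection, ergodicity and a strong restriction on the behavioral policy, and the error bounds grow with the step-size. We move the fixed-point equation from the parameter to the predicted value. If the features represent the optimal action-value function, the average prediction error along the trajectory then tends to zero. This holds for every constant step-size, every discount factor $\gamma$, and every behavior that gives each action probability at least some $\kappa>0$. The method runs in polynomial time, has a dimension-free rate, and needs no Bellman completeness, target network or mixing. If the features are accurate only to within $\alpha$, the limiting error is at most $2\alpha/(1-\gamma)$, the classical bound for state aggregation. For an arbitrary finite class $\mathcal F$ of nonlinear functions, a version without a step-size attains the rate $(\log|\mathcal F|/T)^{1/\max(2,\log\kappa/\log\gamma)}$ up to logarithms, which we show is minimax optimal. Under state coverage, a variant attains the parametric rate with polynomial dependence on the horizon.

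## 1 Introduction

Q-learning with function approximation has two long-standing weaknesses. Its behavior depends sharply on the step-size. With off-policy data it can also diverge at every step-size, even if the features represent the optimal action-value function $Q^\star$ exactly [1].

Kim and Laber [10] address the first weakness with implicit versions of Q-learning and SARSA. Their bounds cover a wide range of step-sizes $\beta$, but concern projected iterates and have an error floor that increases with $\beta$. The second weakness is excluded by assumption. Without that assumption, their Q-learning update can diverge for all $\beta>0$ (Proposition 2.1).

We show that a different fixed-point equation removes both weaknesses. We let the features depend on the value being predicted, so that each prediction solves a scalar equation. For any step-size, the temporal difference (TD) errors then become nearly orthogonal to every power of the unknown prediction error. This allows an analysis in $L^p$ for large $p$, where any exploratory behavior makes the Bellman operator a contraction.

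### 1.1 Related Works

**Convergence Analysis.** Standard guarantees require a nearly greedy behavioral policy for linear Q-learning [14], and a policy with a small Lipschitz constant for SARSA [14, 23]. Representing $Q^\star$ exactly does not suffice [1, 13]. Target networks give guarantees when the class is approximately closed under the Bellman operator [5, 22]. State aggregation and other averagers satisfy the bound $2\alpha/(1-\gamma)$ [8, 18], but are special architectures, and nonparametric averagers [16] have rates that deteriorate with the dimension.

The closest result under realizability alone is the tournament of Xie and Jiang [21]. It assumes independent samples and state coverage, and it enumerates pairs of candidate functions. We know of no earlier polynomial-time method with a dimension-free rate under realizability and action exploration alone.

**Implicit Updates.** Implicit TD methods were developed in [17, 11] and extended to control in [10]. Our scalar equation comes from defensive forecasting [19, 20], and Proposition 3.1 adapts the argument for its K29 algorithm. The matrix version uses the potential of the second-order perceptron [3]. The nonlinear version uses Prod weights with several learning rates [4, 7, 12].

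Testing Bellman residuals against functions of candidate values appears in [21], and $L^p$ analysis of value iteration in [15]. The exponent in our lower bound also arises in open-loop planning [2]. Our contribution is to combine defensive forecasting with $L^p$ contraction so that a learner can safely bootstrap from its own predictions.

### 1.2 Contributions

- **Convergence for every step-size.** We give dimension-free bounds for Q-learning and for $\epsilon$-greedy SARSA that are uniform over $\beta\ge1$ (Theorems 4.2 and 4.3). A matrix step-size improves the exponent at a fixed cost per step (Theorem 4.5).
- **Nonlinear function approximation.** We determine the minimax rate for general classes up to logarithms (Theorems 4.6 and 4.7). Extension to nonlinear approximation was left open in [10].
- **Polynomial horizon dependence under coverage.** In the setting of [21], we reduce the dependence of their sample size on the accuracy $\zeta$ from $\zeta^{-4}$ to $\zeta^{-2}$ (Theorem 4.8).

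## 2 Background

**Markov Decision Processes.** Consider a measurable state space $\mathcal S$, a finite action space $\mathcal A$, a transition kernel $\mathsf P$ and a discount factor $\gamma\in(0,1)$. Rewards may be random, have mean $r(s,a)$, and are scaled to lie in $[0,1-\gamma]$. All values therefore lie in $[0,1]$.

We observe one trajectory $(S_t,A_t,R_t)_{t\ge0}$ and write $X_t=(S_t,A_t)$. Let $\mathcal H_t$ be the history up to and including $S_t$. On reaching $S_t$, the learner issues $\mathcal H_t$-measurable predictions $q_t(a)\in[0,1]$ for all $a\in\mathcal A$.

**Q-learning and SARSA.** The TD error is
$$\delta_t=R_t+\gamma V_{t+1}-q_t(A_t)\in[-1,1].$$

- Q-learning uses $V_{t+1}=\max_a q_{t+1}(a)$. We put $\mathcal Mv=\max_av(a)$.
- SARSA acts $\epsilon$-greedily with respect to $q_t$ and uses $V_{t+1}=q_{t+1}(A_{t+1})$. We put $\mathcal Mv=(1-\epsilon)\max_av(a)+\epsilon|\mathcal A|^{-1}\sum_av(a)$.

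In both cases $\mathbb E(V_{t+1}\mid\mathcal H_{t+1})=\mathcal Mq_{t+1}$, and $\mathcal M$ is nonexpansive in the maximum norm. Let $Q^\star$ solve $Q=r+\gamma\mathsf P\mathcal MQ$. For Q-learning this is the optimal action-value function. For SARSA it is the optimum among policies that explore with probability $\epsilon$.

We measure error by
$$D_t=\max_a|q_t(a)-Q^\star(S_t,a)|,\qquad \|D\|_{p,T}=\Big(\frac1T\sum_{t<T}\mathbb E D_t^p\Big)^{1/p}.$$
An action that is greedy for $q_t$ is within $2D_t$ of $\max_aQ^\star(S_t,a)$.

**Function Approximation.** Features $\phi(s,a)\in\mathbb R^M$ satisfy $\|\phi\|_2\le1$. For a function $f$, let $\alpha(f)=\sup_x|f(x)-Q^\star(x)|$. *Realizability* means that $\alpha(f)=0$ for some $f$ in the class.

**Sensitivity to step-size.** The implicit Q-learning update of [10] is
$$w_{t+1}=w_t+\frac{\beta\{R_t+\gamma\max_a\phi(S_{t+1},a)^\top w_t-\phi(X_t)^\top w_t\}}{1+\beta\|\phi(X_t)\|_2^2}\,\phi(X_t).\tag{1}$$
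Outside the assumptions of that paper, no choice of $\beta$ need work.

**Proposition 2.1.** *Take one state, zero rewards, $\gamma=0.9$, and two actions with features $1/2$ and $1$, chosen uniformly at random. For every $\beta>0$ and $w_0>0$, update (1) gives $w_t\to\infty$ almost surely, although $w=0$ represents $Q^\star$.*

## 3 Policy Control via Implicit Predictions

**Linear features.** In (1), the new value $q=\phi(X_t)^\top w_{t+1}$ solves a scalar equation whose dependence on $q$ involves only the current transition. We instead let all past transitions shape that dependence.

Fix a degree $K\in\{1,2,\dots,\infty\}$. For $q\in[0,1]$, define
$$z(x,q)=\tfrac12\big(\phi(x),q\big),\qquad \psi(x,q)=\bigoplus_{j=1}^K z(x,q)^{\otimes j}.$$
Since $\|z\|^2\le1/2$, we have $\|\psi\|\le1$. Let $[\cdot]$ denote clipping to $[0,1]$, and let $Q_\theta(x)$ be the smallest solution of
$$q=\big[\langle\theta,\psi(x,q)\rangle\big].\tag{2}$$
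A solution exists because the right side is a continuous map of $[0,1]$ into itself.

> **Algorithm 1 (Q-learning or SARSA with implicit predictions).**
> **Input:** any $\beta>0$. Set $\theta_0=0$ and $q_0=0$. For $t=0,1,\dots$:
> 1. Take $A_t$ and observe $R_t,S_{t+1}$.
> 2. Set $q_{t+1}(a)=Q_{\theta_t}(S_{t+1},a)$ for all $a$. Draw $A_{t+1}$ and compute $\delta_t$.
> 3. Set $\theta_{t+1}=\theta_t+\beta\delta_t\psi_t$, where $\psi_t=\psi(X_t,q_t(A_t))$.

**Proposition 3.1.** *On every data sequence,*
$$\Big\|\sum_{t<T}\delta_t\psi_t\Big\|\le B\sqrt T,\qquad B=\sqrt{4+1/(2\beta)}.$$

For $K=1$, write $\theta=(\theta',\theta'')$ with $\theta''$ scalar. When $\theta''<2$, equation (2) gives $q=[\phi^\top\theta'/(2-\theta'')]$. Thus a learned denominator replaces the fixed one in (1), at the cost of one extra number.

For $K=\infty$, the tensors need not be formed, because
$$\langle\theta_t,\psi(x,q)\rangle=\beta\sum_{s<t}\delta_s\frac{u_s}{1-u_s},\qquad u_s=\frac{\phi(x)^\top\phi(X_s)+q\,q_s(A_s)}4 .$$
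The proof of Proposition 3.1 allows (2) to be solved by bisection. Step $t$ then costs $O(|\mathcal A|\,t\,\{M+\log(2+t+1/\beta)\})$ operations. Only inner products of features are used, so kernel features are also allowed.

**Matrix step-size.** For finite $K$, the vectors $\psi$ lie in a space of dimension $d_K\le\binom{M+1+K}{K}$. Keep one pair $(b,\Lambda)$ for even times and one for odd times, each initialized at $(0,I/\beta)$. At time $t$, use the pair of that parity and let $q_t(a)$ solve
$$q=\big[q+\langle\Lambda^{-1}b,\psi((S_t,a),q)\rangle\big].\tag{3}$$
Once $\delta_t$ is known, add $\delta_t\psi_t$ to $b$ and $\delta_t^2\psi_t\psi_t^\top$ to $\Lambda$. Each pair is updated before it is next used.

**Proposition 3.2.** *Let $\Gamma_T=1+d_K\log(1+\beta T)$. For every data sequence and every vector $v$, with sums over the times $t<T$ of either parity,*
$$\sum\delta_t\langle v,\psi_t\rangle\le\Big\{\Gamma_T\Big(\|v\|^2/\beta+\sum\langle v,\psi_t\rangle^2\Big)\Big\}^{1/2}.$$

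**Nonlinear classes.** Take countably many test functions $h_i(x,q)\in[-1,1]$ and rates $\eta_i\in(0,1/2]$. Each $h_i$ is continuous and nonincreasing in $q$, nonnegative at $q=0$, and nonpositive at $q=1$. At least one is strictly decreasing. For positive weights $W$ with sum at most one, let $Q_W(x)$ be the unique root in $[0,1]$ of
$$\sum_iW(i)\,\eta_i\,h_i(x,q)=0.\tag{4}$$
The weights are updated by
$$W_{t+1}(i)=W_t(i)(1+\eta_i\delta_th_{i,t}),\qquad h_{i,t}=h_i(X_t,Q_{W_t}(X_t)).\tag{5}$$

Now let $\mathcal F$ be a countable class of functions into $[0,1]$, with a positive probability mass function $\nu$. One example is the set of clipped neural networks with rational weights. Use indices $i=(f,k,n)$ with integers $n\ge2$ and $k\ge2n$, and set
$$h_i(x,q)=\operatorname{sign}(f(x)-q)\,|f(x)-q|^{k/n-1},\qquad\eta_i=\frac1n,\qquad W_0(i)=\frac{\nu(f)}{k(k+1)n(n+1)}.$$

> **Algorithm 2 (Implicit Q-learning for a general class).**
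> At each time $t$, predict $q_t=Q_{W_t}(S_t,\cdot)$, take $A_t$, and observe $R_t,S_{t+1}$. Apply (5) with the smallest $\delta_t\in[-1,1]$ such that
> $$\delta_t=R_t+\gamma\max_aQ_{W_{t+1}}(S_{t+1},a)-q_t(A_t).\tag{6}$$

This algorithm bootstraps from the future iterate and takes no step-size as input. Its cost grows with the size of the class, and we do not claim that it is computationally efficient.

**Proposition 3.3.** *Equation (6) has a solution. Moreover, for any sequence $\delta_t\in[-1,1]$ and every $i$, update (5) satisfies*
$$\sum_{t<T}\delta_th_{i,t}\le\frac{\log\{1/W_0(i)\}}{\eta_i}+\eta_i\sum_{t<T}h_{i,t}^2 .$$

## 4 Non-Asymptotic Analysis

**Assumption 4.1 (Exploration).** *For some $\kappa>0$, $\mathbb P(A_t=a\mid\mathcal H_t)\ge\kappa$ for all $a$ and $t$.*

The behavior may otherwise depend arbitrarily on the past. Bounds at time $T$ use the assumption only for $t<T$. An $\epsilon$-greedy policy has $\kappa=\epsilon/|\mathcal A|$. Define
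$$p_\star=\frac{\log(1/\kappa)}{\log(1/\gamma)},\qquad\omega_p=1-\gamma\kappa^{-1/p},\qquad c_p=1+\frac{1+\gamma}{\kappa^{1/p}-\gamma}.$$
Then $\omega_p>0$ exactly when $p>p_\star$, and $c_p\to2/(1-\gamma)$ as $p\to\infty$. For one-hot features, the behavioral condition of [10, 14] amounts to $p_\star<2$. We allow any $p_\star$.

### 4.1 Finite-time Analysis with Linear Features

For $w\in\mathbb R^M$, write $\alpha_w=\alpha(\phi^\top w)$ and $L_w=2(1+\|w\|_2^2)^{1/2}$. Let $\alpha_0=\inf_w\alpha_w$.

**Theorem 4.2 (Every constant step-size).** *Under Assumption 4.1, run Algorithm 1 as Q-learning or SARSA with any $\beta>0$. For every $w$, every $T\ge1$, and every even integer $p$ with $p_\star<p\le K+1$,*
$$\|D\|_{p,T}\le c_p\alpha_w+L_w\Big(\frac{B}{\kappa\,\omega_p}\Big)^{1/p}T^{-1/(2p)}.$$

**Theorem 4.3 (Almost sure behavior).** *In the setting of Theorem 4.2, almost surely*
$$\limsup_{T\to\infty}\Big(\frac1T\sum_{t<T}D_t^p\Big)^{1/p}\le c_p\alpha_0 .$$
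*If $K=\infty$, then almost surely, for every $\zeta>0$, the times $t$ with*
$$D_t>\frac{2\alpha_0}{1-\gamma}+\zeta$$
*have density zero.*

**Remark (Comparison on step-size conditions).** For all $\beta\ge1$ we have $2\le B<2.13$. Under realizability there is no error floor, even though the step-size is constant and the transitions are noisy. With $K=\infty$, the algorithm uses none of $p$, $\kappa$, $T$ or $\|w\|_2$. The bound contains no dimension, eigenvalue or mixing time.

The results of [10] measure distance to a projected fixed point and do not assume realizability. Ours measure distance to $Q^\star$ and pay for misspecification through $\alpha_w$.

**Corollary 4.4 (Parameters and control).** *Let $Q^\star=\phi^\top w^\star$, $K=\infty$ and $\beta>0$.*

1. *Let $\widehat w_T$ be the least-squares fit of $q_t(A_t)$ on $\phi(X_t)$ over $t<T$. Under Assumption 4.1, $\widehat w_T\to w^\star$ almost surely on the event that $\liminf_T\lambda_{\min}\{T^{-1}\sum_{t<T}\phi(X_t)\phi(X_t)^\top\}>0$.*
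2. *Let Q-learning act $\epsilon_t$-greedily with $\epsilon_t=e^{-\sqrt{\log(t+1)}}$. There are $C,c>0$, depending only on $\gamma,|\mathcal A|$ and $B$, such that*
$$\frac1T\sum_{t<T}\mathbb E\Big\{\max_aQ^\star(S_t,a)-Q^\star(X_t)\Big\}\le CL_{w^\star}e^{-c\sqrt{\log T}}.$$

**Theorem 4.5 (Matrix step-size).** *Under the conditions of Theorem 4.2 with $K<\infty$, the predictions (3) satisfy*
$$\|D\|_{p,T}\le2c_p\alpha_w+L_w\Big\{\frac{2(\Gamma_T+1+1/\beta)}{\kappa\,\omega_p^2\,T}\Big\}^{1/p}.$$

Take $p$ to be the least even integer above $p_\star$, and $K=p-1$. For fixed $\gamma$ and $\kappa$, memory and time per step are then polynomial in $M$, apart from a logarithmic factor for bisection.

### 4.2 Finite-time Analysis with Nonlinear Classes

Let $\bar p=\max(2,p_\star)$.

**Theorem 4.6 (Arbitrary function classes).** *Under Assumption 4.1, let $i=(f,k,n)$ be an index with $p=k/n$ and $\omega_p\ge2/n$. Put $\ell=\log\{1/W_0(i)\}$. Algorithm 2 satisfies*
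$$\|D\|_{p,T}\le2c_p\,\alpha(f)+\Big(\frac{2n^2\ell}{\kappa T}\Big)^{1/p}.$$
*If $Q^\star\in\mathcal F$, then $D_t\to0$ almost surely, and for $T\ge3$,*
$$\|D\|_{1,T}\le C_{\gamma,\kappa}\Big[\frac{\{\log(1/\nu(Q^\star))+\log\log T\}\log^2T}{T}\Big]^{1/\bar p}.$$

**Theorem 4.7 (Lower bound).** *Let $\gamma\in(0,1)$, $\kappa\in(0,1/2]$, and let $1\le m\le T$ be integers. There are $2^m$ finite MDPs and a fixed behavioral policy satisfying Assumption 4.1 with the following property. Any prediction rule, even one given the class of their $2^m$ optimal action-value functions, has*
$$\|D\|_{1,T}\ge\frac{\gamma(1-\gamma)}{32}\Big(\frac mT\Big)^{1/\bar p}$$
*on one of them. The behavioral chain restarts with probability at least $1/2$ at each step. For $m=1$, both problems are linearly realizable with $M=2$ and $\|w^\star\|_2=\sqrt2$.*

**Remark (Comparison on convergence rates).** For fixed $\gamma$ and $\kappa$, Theorem 4.6 with uniform $\nu$ is optimal in both $T$ and $\log|\mathcal F|$, up to logarithms of $T$. The efficient method of Theorem 4.5 has exponent $1/p$ with $p\le\bar p+2$.

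These rates are very slow when $\gamma$ is close to one. Theorem 4.7 shows that no algorithm avoids this, even on a rapidly mixing chain.

### 4.3 Faster Rates under State Coverage

Polynomial dependence on the horizon requires a further assumption, and ordinary concentrability is not enough [6]. We use the condition of Xie and Jiang [21]. The transitions $(S_t,A_t,R_t,S_t')$ are independent and identically distributed, with $S_t\sim\mu$ and $A_t\sim\pi(\cdot\mid S_t)$, and
$$\pi(a\mid s)\ge\kappa,\qquad\mathsf P(\cdot\mid s,a)\le C\mu\quad\text{for all }s,a.\tag{7}$$

Let $\mathcal F$ be finite and $Q^0=0$. Run rounds of $n\ge2$ fresh samples. In round $j$, apply (4) and (5) from uniform weights, with $\eta_i=1/2$ and
$$h_{(f,\tau)}(x,q)=\operatorname{sign}(f(x)-q)\,(|f(x)-q|-\tau)_+,\qquad f\in\mathcal F,\quad\tau\in\{0,\tfrac1n,\dots,1\}.$$
Use the frozen target $\delta_t=R_t+\gamma\max_aQ^j(S'_t,a)-Q_{W_t}(X_t)$. Let $Q^{j+1}$ be the average of the $n$ functions $Q_{W_t}$ used in the round.

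**Theorem 4.8 (Parametric rate).** *Assume (7) and $Q^\star\in\mathcal F$. Let $\Delta_j$ be the supremum of $\mathbb E_{s\sim\rho}\max_a|Q^j-Q^\star|(s,a)$ over probability measures $\rho\le C\mu$. Then*
$$\mathbb E\Delta_N\le\gamma^N+\frac3{1-\gamma}\sqrt{\frac{C\log\{|\mathcal F|(n+1)\}}{\kappa n}} .$$
*From any initial distribution bounded by $C\mu$, the greedy policy for $Q^N$ is $2\Delta_N/(1-\gamma)$-optimal.*

Expected suboptimality $\zeta$ therefore takes $\widetilde O\{(C/\kappa)\log|\mathcal F|/((1-\gamma)^5\zeta^2)\}$ samples. The high-probability bound in [21] is $\widetilde O\{(C/\kappa)^2\log|\mathcal F|/((1-\gamma)^8\zeta^4)\}$.

## 5 Conclusion

Defining the prediction implicitly makes Q-learning and SARSA consistent at every constant step-size, under realizability and action exploration alone. The single-trajectory guarantees concern visited states, and the predictions are nonlinear in the features. We have not evaluated the methods numerically. It remains open whether the rate of Theorem 4.8 can be attained in polynomial time for linear features.

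## Appendix A Proofs of the Propositions

**Proof of Proposition 2.1.** While $w_t>0$, an action with feature $\phi$ multiplies it by $(1+\beta\gamma\phi)/(1+\beta\phi^2)>0$. The product of the two possible multipliers is
$$\frac{1+1.35\beta+0.405\beta^2}{1+1.25\beta+0.25\beta^2}>1.$$
Hence $\log w_t$ is a random walk with positive drift. ∎

**Proof of Proposition 3.1.** Put $\theta_{-1}=0$, $q=q_t(A_t)$ and $u=\langle\theta_{t-1},\psi_t\rangle$. Since $q=[u]$, we have $(y-q)(u-q)\le0$ for all $y\in[0,1]$. We use only the weaker inequality
$$(y-q)(u-q)\le\beta/2\quad\text{for all }y\in[0,1].\tag{8}$$
Taking $y=R_t+\gamma V_{t+1}$ gives
$$\delta_tu\le(1-q)q+\beta/2\le1/4+\beta/2.$$
Also $\|\theta_t-\theta_{t-1}\|\le\beta$. Therefore
$$\|\theta_{t+1}\|^2-\|\theta_t\|^2=2\beta\delta_tu+2\beta\delta_t\langle\theta_t-\theta_{t-1},\psi_t\rangle+\beta^2\delta_t^2\|\psi_t\|^2\le\beta/2+4\beta^2.$$
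Sum over $t$ and use $\theta_T=\beta\sum_{t<T}\delta_t\psi_t$.

To obtain (8) by bisection, let $G(q)=\langle\theta_{t-1},\psi(x,q)\rangle-q$. Take $q=0$ if $G(0)\le0$, and $q=1$ if $G(1)\ge0$. Otherwise bisect until $|G(q)|\le\beta/2$. The derivative in $q$ of each $\langle\psi_s,\psi(x,q)\rangle$ is at most $\frac14\sum_jj2^{1-j}=1$ in absolute value. So $G$ is $(1+\beta t)$-Lipschitz, and $O(\log(2+t+1/\beta))$ evaluations suffice. ∎

**Proof of Proposition 3.2.** Let $Y=b^\top\Lambda^{-1}b$. At an update, put $y=\delta_t\psi_t$, $u=y^\top\Lambda^{-1}y$ and $g=y^\top\Lambda^{-1}b$. As in the previous proof, (3) implies $g\le0$. We use only $g\le1/\{4(t+1)^2\}$, which again permits bisection.

By the Sherman–Morrison formula, $Y$ changes by
$$\frac{2g+u-g^2}{1+u}\le\frac1{2(t+1)^2}+\log(1+u).$$
The update multiplies $\det\Lambda$ by $1+u$. Hence $Y\le1+\log\det(\beta\Lambda)\le\Gamma_T$. The claim follows from $\langle v,b\rangle\le(Y\,v^\top\Lambda v)^{1/2}$ and $|\delta_t|\le1$. ∎

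**Proof of Proposition 3.3.** Regard $W_{t+1}$ as a function of $\delta_t\in[-1,1]$. Its entries are positive, and by (4) their sum equals that of $W_t$. The series (4) for $W_{t+1}$ converges uniformly, so it is jointly continuous in $(\delta_t,q)$. Its unique root is therefore continuous in $\delta_t$. The right side of (6) is then a continuous map of $[-1,1]$ into itself, and has a fixed point.

Since total weight is conserved, $W_T(i)\le1$. Take logarithms in (5) and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

## Appendix B Proofs of the Single-Trajectory Results

### B.1 Preliminary Lemmas

Fix $p\ge2$ with $p>p_\star$. Fix a function $f$ with $|f(x)-q|\le L$ for all $x$ and all $q\in[0,1]$. Write $\alpha=\alpha(f)$ and
$$e_t=f(X_t)-q_t(A_t),\qquad E_t=\max_a|f(S_t,a)-q_t(a)|,\qquad h_t=\operatorname{sign}(e_t)|e_t|^{p-1}.$$
Then $D_t\le E_t+\alpha$. Since $q_t$ is chosen before $A_t$, Assumption 4.1 gives
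$$\mathbb E(|e_t|^p\mid\mathcal H_t)\ge\kappa E_t^p.\tag{9}$$

**Lemma B.1.** *There are bounded martingale differences $m_t$ such that*
$$|e_t|^p\le h_t\delta_t-m_t+|e_t|^{p-1}\{\gamma E_{t+1}+(1+\gamma)\alpha\}.$$

*Proof.* Define
$$\xi_t=\{R_t+\gamma\mathcal MQ^\star(S_{t+1},\cdot)-Q^\star(X_t)\}+\gamma(V_{t+1}-\mathcal Mq_{t+1}).$$
Both terms have mean zero given $(\mathcal H_t,A_t)$, and both are determined by $(\mathcal H_{t+1},A_{t+1})$. So $m_t=h_t\xi_t$ is a bounded martingale difference. Moreover,
$$\delta_t-\xi_t-e_t=(Q^\star-f)(X_t)+\gamma\{\mathcal Mq_{t+1}-\mathcal MQ^\star(S_{t+1},\cdot)\}.$$
The right side is at most $\alpha+\gamma(E_{t+1}+\alpha)$ in absolute value. Multiply by $h_t$. ∎

**Lemma B.2.** *Suppose that, for constants $U\ge0$ and $0\le\lambda<\omega_p$, surely*
$$\sum_{t<T}h_t\delta_t\le U+\lambda\sum_{t<T}|e_t|^p.$$
*Then*
$$\|D\|_{p,T}\le\alpha+\kappa^{-1/p}\bigg[\frac{(1+\gamma)\alpha}{\omega_p-\lambda}+\Big\{\frac{U+L^p}{(\omega_p-\lambda)T}\Big\}^{1/p}\bigg].$$

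*Proof.* Let $a=(T^{-1}\sum_{t<T}\mathbb E|e_t|^p)^{1/p}$. By (9), $\|E\|_{p,T}\le\kappa^{-1/p}a$. Apply Hölder's inequality to the terms $t\le T-2$, and bound the last term by $L^p$:
$$\frac1T\sum_{t<T}\mathbb E\big(|e_t|^{p-1}E_{t+1}\big)\le\kappa^{-1/p}a^p+\frac{L^p}T.$$
Averaging Lemma B.1 over $t$ and taking expectations now gives
$$(\omega_p-\lambda)a^p\le(1+\gamma)\alpha\,a^{p-1}+\frac{U+L^p}T.$$
For $c,d\ge0$, the inequality $a^p\le ca^{p-1}+d$ implies $a\le c+d^{1/p}$. Finally, $\|D\|_{p,T}\le\alpha+\kappa^{-1/p}a$. ∎

The coefficient of $\alpha$ in Lemma B.2 equals $c_p$ when $\lambda=0$, and is at most $2c_p$ when $\lambda\le\omega_p/2$.

### B.2 Proofs of Theorems 4.2 and 4.5

Take $f=\phi^\top w$ and $L=L_w$. The vector $y=2(w,-1)$ has norm $L$ and satisfies $\langle y,z(x,q)\rangle=f(x)-q$. Let $v$ equal $y^{\otimes(p-1)}$ in the block of degree $p-1$, and zero elsewhere. Since $p$ is even,
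$$h_t=e_t^{p-1}=\langle v,\psi_t\rangle,\qquad\|v\|=L^{p-1}.$$

**Scalar step-size.** Proposition 3.1 gives the hypothesis of Lemma B.2 with $\lambda=0$ and $U=L^{p-1}B\sqrt T$. As $L,B\ge2$, we have $U+L^p\le L^pB\sqrt T$. This proves Theorem 4.2.

**Matrix step-size.** Use $h_t^2\le L^{p-2}|e_t|^p$ in Proposition 3.2. For either parity, the arithmetic–geometric mean inequality gives
$$\sum h_t\delta_t\le\frac{\Gamma_TL^{p-2}}{2\omega_p}+\frac{\omega_p}2\Big(\frac{L^p}\beta+\sum|e_t|^p\Big).$$
Add the two parities. Lemma B.2 then applies with $\lambda=\omega_p/2$ and $U=L^p(\Gamma_T/\omega_p+1/\beta)$, which proves Theorem 4.5. ∎

### B.3 Proofs of Theorem 4.3 and Corollary 4.4

Fix $w$ and $p$. Let $a_T^p=T^{-1}\sum_{t<T}|e_t|^p$ and $b_T^p=T^{-1}\sum_{t<T}E_t^p$. By (9) and the strong law for bounded martingale differences, almost surely
$$\kappa b_T^p\le a_T^p+o(1),\qquad T^{-1}\sum_{t<T}m_t\to0.$$
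Also $T^{-1}\sum_{t<T}h_t\delta_t\to0$ by Section B.2. Lemma B.1 and Hölder's inequality yield
$$\omega_pa_T^p\le(1+\gamma)\alpha_wa_T^{p-1}+o(1).$$
So $\limsup a_T\le(1+\gamma)\alpha_w/\omega_p$, and $\limsup(b_T+\alpha_w)\le c_p\alpha_w$. Taking a sequence of $w$ with $\alpha_w\to\alpha_0$ proves the first claim.

For $K=\infty$, that claim holds simultaneously for all even $p>p_\star$. By Markov's inequality, the upper density of the exceptional times is at most
$$\Big\{\frac{c_p\alpha_0}{2\alpha_0/(1-\gamma)+\zeta}\Big\}^p,$$
which tends to zero as $p\to\infty$. This proves Theorem 4.3.

For part 1 of the corollary, least squares is an orthogonal projection, so
$$\frac1T\sum_{t<T}\{\phi(X_t)^\top(\widehat w_T-w^\star)\}^2\le\frac1T\sum_{t<T}D_t^2\to0.$$

For part 2, the expected loss at time $t$ is at most $\epsilon_t+2\mathbb ED_t$. Assumption 4.1 holds for $t<T$ with $\kappa=e^{-\sqrt{\log T}}/|\mathcal A|$. Let $p$ be the least even integer above $2p_\star$. Then
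$$p=O(1+\sqrt{\log T}),\qquad\kappa^{-1/p}\le\gamma^{-1/2},\qquad\omega_p\ge1-\sqrt\gamma.$$
Theorem 4.2 bounds $\|D\|_{1,T}$ by $CL_{w^\star}e^{-c\sqrt{\log T}}$. Splitting the sum at $t=\sqrt T$ gives a bound of the same form for the average of $\epsilon_t$. ∎

### B.4 Proof of Theorem 4.6

Here $L=1$ and $h_{i,t}=h_t$. Since $p\ge2$, we have $h_t^2\le|e_t|^p$. Proposition 3.3 gives the hypothesis of Lemma B.2 with $U=n\ell$ and $\lambda=1/n$. The first bound follows from $\omega_p-\lambda\ge1/n$ and $U+1\le2n\ell$.

Now take $f=Q^\star$. Any rational $p>\bar p$ is admissible when written with a large enough denominator. Letting $T\to\infty$ gives $\sum_t\mathbb ED_t^p\le2n^2\ell/\kappa$. Hence $D_t\to0$ almost surely.

For the rate, let $n=\lceil2(\bar p+2)\log T/(1-\gamma)\rceil$. Choose $k$ so that $p=k/n$ satisfies
$$1/\log T\le p-\bar p\le2/\log T.$$
By concavity of $x\mapsto1-\gamma^x$,
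$$\omega_p=1-\gamma^{1-p_\star/p}\ge(1-\gamma)\Big(1-\frac{p_\star}p\Big)\ge\frac{1-\gamma}{(\bar p+2)\log T}\ge\frac2n.$$
Put $x=2n^2\ell/\kappa\ge1$. If $x\le T$, then $1/\bar p-1/p\le1/(2\log T)$ gives $(x/T)^{1/p}\le e^{1/2}(x/T)^{1/\bar p}$. If $x>T$, use $D_t\le1$. Since $n$ and $k$ are $O_{\gamma,\kappa}(\log T)$, the stated rate follows. ∎

## Appendix C Proof of Theorem 4.7

Fix an integer $k\ge0$ and $d\in(0,1/4]$ with
$$16d^2T\kappa^k\le m.\tag{10}$$

**The MDPs.** The states are $(i,u,j)$ with $1\le i\le m$, $u\in\{\pm1\}$ and $0\le j\le k$. A *restart* draws $(i,u,0)$ uniformly, and the trajectory begins with one. For $\sigma\in\{\pm1\}^m$, there are two actions.

- *Quit* pays $0$ and restarts.
- *Go* at level $j<k$ pays $(1-\gamma)/2$ and moves to $(i,u,j+1)$. At level $k$ it pays $1-\gamma$ times a Bernoulli variable with mean $1/2+u\sigma_id$, and restarts.

The behavior chooses *go* with probability $\kappa$. The optimal action values are
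$$Q^\star((i,u,j),\text{go})=\tfrac12+(1-\gamma)\gamma^{k-j}u\sigma_id,\qquad Q^\star((i,u,j),\text{quit})=\tfr\gamma2 .$$
Indeed, *go* has the larger value everywhere, and the mean value after a restart is $1/2$. Substitution then verifies the Bellman equation. For $m=1$, the features $\phi=(Q^\star_+,Q^\star_-)/\sqrt2$ realize both problems.

**Information.** Choosing *go* at level $k$ requires $k+1$ consecutive choices of *go*. By symmetry, the expected number of such events with index $i$ before time $T$ is at most $T\kappa^{k+1}/m$.

The Kullback–Leibler divergence between Bernoulli laws with means $1/2\pm d$ is at most $16d^2$. By (10), flipping $\sigma_i$ changes the law of the data by divergence at most $\kappa\le1/2$. By Pinsker's inequality, when $\sigma$ is uniform, every estimator of $\sigma_i$ errs with probability at least $1/4$.

**Prediction error.** For $1\le t<T$, consider the event that $A_{t-1}$ is *quit* and the restart selects index $i$. It has probability at least $1/(2m)$, and it is independent of $\sigma$ and $\mathcal H_{t-1}$. The last transition carries no information about $\sigma$.

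On this event, the sign of $u\{q_t(\text{go})-1/2\}$ is an estimator of $\sigma_i$. When it is wrong, $D_t\ge(1-\gamma)\gamma^kd$. Summing over $i$ gives
$$\mathbb ED_t\ge(1-\gamma)\gamma^kd/8.$$
The same bound holds at $t=0$. Hence it holds for $\|D\|_{1,T}$ under some $\sigma$.

If $p_\star\le2$, take $k=0$ and $d=\frac14\sqrt{m/T}$. Otherwise take $d=1/4$ and $k=\lceil\log(T/m)/\log(1/\kappa)\rceil$, so that $\gamma^k\ge\gamma(m/T)^{1/p_\star}$. Both choices satisfy (10). ∎

## Appendix D Proof of Theorem 4.8

Condition on the data before round $j$, and let $\tau$ be $\gamma\Delta_j$ rounded up to the grid. By (7),
$$\big|r+\gamma\mathsf P\mathcal MQ^j-Q^\star\big|\le\tau\quad\text{everywhere}.$$
Put $e_t=Q^\star(X_t)-Q_{W_t}(X_t)$ and $h_t=\operatorname{sign}(e_t)(|e_t|-\tau)_+$. Given $X_t$ and the earlier data, the mean of $\delta_t$ is within $\tau$ of $e_t$. So the conditional mean of $h_t\delta_t$ is at least $|h_t|(|e_t|-\tau)=h_t^2$.

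Let $\ell=\log\{|\mathcal F|(n+1)\}$. Proposition 3.3 for the index $(Q^\star,\tau)$ gives
$$\sum h_t\delta_t\le2\ell+\tfrac12\sum h_t^2.$$
Hence $\sum\mathbb Eh_t^2\le4\ell$. Define
$$Z=\mathbb E_{(s,a)\sim\mu\times\pi}\big(|Q^{j+1}-Q^\star|(s,a)-\tau\big)_+^2.$$
Since $X_t$ is independent of $W_t$, Jensen's inequality gives $\mathbb EZ\le4\ell/n$.

For every probability measure $\rho\le C\mu$,
$$\mathbb E_\rho\max_a|Q^{j+1}-Q^\star|\le\tau+\Big\{\mathbb E_\rho\sum_a\big(|Q^{j+1}-Q^\star|-\tau\big)_+^2\Big\}^{1/2}\le\tau+\sqrt{CZ/\kappa}.$$
Therefore
$$\mathbb E\Delta_{j+1}\le\gamma\,\mathbb E\Delta_j+\frac1n+2\sqrt{\frac{C\ell}{\kappa n}}\le\gamma\,\mathbb E\Delta_j+3\sqrt{\frac{C\ell}{\kappa n}}.$$
Iterating from $\Delta_0\le1$ proves the first claim.

By the performance difference identity [9], the loss of the greedy policy equals $\sum_t\gamma^t\,\mathbb E\{\max_aQ^\star(S_t,a)-Q^\star(X_t)\}$ along its own trajectory. Every state distribution on that trajectory is bounded by $C\mu$, so each expectation is at most $2\Delta_N$. ∎
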